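# The sample size threshold for weighted flip–flop Stein estimators with generic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaunt, Ouimet and Richards used Stein's method to embed the flip–flop maximum likelihood estimator of a Kronecker covariance in a family of estimators indexed by a row weight matrix and a column weight matrix. We study how many $\nu\times d$ observations these estimators need in order to exist. For positive definite weights of trace one, with eigenvalues $w_1\ge\dots\ge w_\nu$ and $u_1\ge\dots\ge u_d$, the estimating equations are almost surely solvable once the sample size reaches
$$
n_*=1+\max\Big\{\Big\lfloor \frac{\nu-e}{f}+\frac{d-f}{e}\Big\rfloor:\ e,f\ge1,\ \ \sum_{i\le e}w_i+\sum_{j\le f}u_j\ge1\Big\}.
$$
The main result is the matching lower bound. Suppose that no nonempty proper subsum of the $w_i$ equals a subsum of the $u_j$, as is the case for almost all weights. Then, for every $n<n_*$, the equations have no solution on a nonempty open set of samples. The exact sample size required by the whole family is $\nu+d-1$, whereas maximum likelihood needs at most three square observations. We also give $d\times d$ weights for which the estimator needs $2d-1$ observations, while a variant based on Cholesky factors needs only two.

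## 1. Introduction

A Kronecker covariance $\Psi\otimes\Sigma$ can be estimated from very few $\nu\times d$ matrix normal observations. Its maximum likelihood estimator (MLE) is usually computed by the flip–flop algorithm of Dutilleul [5], and it exists almost surely once the sample size $n$ is slightly larger than $\nu/d+d/\nu$ [14]. Exact thresholds were found in special cases by Drton, Kuriki and Hoff [4]. After Améndola et al. [1] related the problem to invariant theory, Derksen and Makam [3] found them in all dimensions. For coprime $\nu$ and $d$, the MLE exists almost surely if and only if $\nu^2+d^2-n\nu d\le1$. For $\nu=d$, three observations give a unique MLE.

Gaunt, Ouimet and Richards [9, Section 4.3] derived a larger class of estimators from their Stein characterization of the matrix normal law. Given observations $X_1,\dots,X_n$ and weight matrices $W$ and $U$, a weighted flip–flop Stein estimator is a positive definite solution $(\Psi,\Sigma)$ of
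$$
\frac1n\sum_{k=1}^n X_k^\top\Psi^{-1/2}W\Psi^{-1/2}X_k=\operatorname{tr}(W)\,\Sigma,\qquad
\frac1n\sum_{k=1}^n X_k\Sigma^{-1/2}U\Sigma^{-1/2}X_k^\top=\operatorname{tr}(U)\,\Psi. \tag{1}
$$
Identity weights give the likelihood equations. In [9], consistency is proved for an oracle version in which the whitening factors are known. Whether (1) has a solution is not addressed there.

The closest results for general weights come from operator scaling. Building on Georgiou and Pavon [10], Friedland [8, Theorem 4.1] used Brouwer's theorem to find a fixed point of the complex, square analogue of (1). His argument requires that no nonzero vectors $x,y$ satisfy $x^\top X_ky=0$ for all $k$. A dimension count guarantees this almost surely when $n\ge\nu+d-1$. Franks [7] characterized approximate scalability to prescribed marginals when the scaling matrices range over the triangular group or the general linear group.

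In (1), however, the scaling matrices $\Psi^{-1/2}$ and $\Sigma^{-1/2}$ must be positive definite, and such matrices do not form a group. For scalar weights, the polar decomposition removes this constraint. For other weights it does not, and the orbit arguments of [1, 3, 7] do not decide solvability.

This paper gives a sufficient sample size for all positive definite weights, and shows that it is exact whenever the two spectra satisfy a nondegeneracy condition generalizing $\gcd(\nu,d)=1$. Most of the work goes into the lower bound. We choose a sample with a heavily weighted block of zeros, and stretch its rows and columns by $e^{2tW}$ and $e^{2tU}$. For large $t$, any solution for a nearby sample must act almost like a triangular scaling. This determines its singular values closely enough to contradict a trace identity.

Section 2 fixes the notation and Section 3 states the threshold theorem. Section 4 treats two examples: an explicit unsolvable sample of the largest possible size, and a comparison with Cholesky whitening. The proofs are in Section 5, and they rely on six lemmas proved in Appendix A.

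## 2. Definitions and notation

We write $[d]$ for $\{1,\dots,d\}$, $\mathcal S^d_{++}$ for the real positive definite $d\times d$ matrices, and $\boldsymbol e_i$ for the standard basis vectors. A *sample* is a tuple $X=(X_1,\dots,X_n)$ in $\mathcal X=(\mathbb R^{\nu\times d})^n$. Matrices multiply samples componentwise, and $\|\cdot\|$ is the Frobenius norm. An iid matrix normal sample has a positive density on $\mathcal X$. Thus "almost surely" and "with positive probability" may be read in terms of Lebesgue measure, whatever the true parameters are.

**Weights.** The weights are always positive definite. System (1) is unchanged by rescaling $W$ or $U$, and is equivariant under orthogonal changes of basis. We therefore take
$$
W=\operatorname{diag}(w_1\ge\dots\ge w_\nu),\qquad U=\operatorname{diag}(u_1\ge\dots\ge u_d),\qquad \operatorname{tr}W=\operatorname{tr}U=1 .
$$
Put $w_J=\sum_{i\in J}w_i$ and $u_{J'}=\sum_{j\in J'}u_j$. The weights are *nondegenerate* if $w_J\ne u_{J'}$ for all nonempty proper subsets $J\subset[\nu]$ and $J'\subset[d]$. This excludes finitely many hyperplanes of spectra. Scalar weights are nondegenerate exactly when $\gcd(\nu,d)=1$.

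**Balanced samples.** Let $\mathcal B$ be the compact set of *balanced* samples, namely those $Y$ with
$$
\sum_kY_k^\top WY_k=I_d,\qquad \sum_kY_kUY_k^\top=I_\nu .
$$
Call $X$ *solvable* if (1) has a solution in $\mathcal S^\nu_{++}\times\mathcal S^d_{++}$. Setting $S=\sqrt n\,\Psi^{1/2}$ and $T=\Sigma^{1/2}$ shows that
$$
X\text{ is solvable}\iff X=SYT\ \text{ for some }S\in\mathcal S^\nu_{++},\ T\in\mathcal S^d_{++},\ Y\in\mathcal B. \tag{2}
$$
Let $\langle Y,Z\rangle=\sum_k\operatorname{tr}(Y_k^\top WZ_kU)$. For $Y\in\mathcal B$ and square matrices $A,A'$ of sizes $\nu,d$,
$$
\langle Y,Y\rangle=1,\qquad \langle Y,A^\top Y+YA'\rangle=\operatorname{tr}(WA)+\operatorname{tr}(UA'). \tag{3}
$$
A prime marks the column counterpart of a row object. It never denotes a transpose.

**Upper matrices and mass.** Let $\mathcal F_r=\operatorname{span}\{\boldsymbol e_i:w_i>r\}$. A $\nu\times\nu$ matrix $A$ is *upper* if it maps each $\mathcal F_r$ into itself, that is, if $A_{ij}=0$ whenever $w_i<w_j$. The *mass* of a subspace $E\subset\mathbb R^\nu$ is
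$$
m(E)=\int_0^\infty\dim(E\cap\mathcal F_r)\,\mathrm dr .
$$
On $\mathbb R^d$ we use the same terms with $U$ in place of $W$. The following facts come from the rank–nullity theorem and from choosing bases adapted to both the flag $(\mathcal F_r)$ and a given subspace.

- **(M1)** Invertible upper matrices form a group and preserve mass. This group maps any subspace to a coordinate subspace $\operatorname{span}\{\boldsymbol e_i:i\in J\}$, whose mass is $w_J$.
- **(M2)** If $A$ is upper, then $m(AE)+m(E\cap\ker A)\ge m(E)$.
- **(M3)** We have $m(E_0\oplus E_1)\ge m(E_0)+m(E_1)$. Every $E_0\subset E$ has a complement $E_1$ in $E$ for which equality holds.

**Null pairs.** Subspaces $E\subset\mathbb R^\nu$ and $F\subset\mathbb R^d$ form a *null pair* of $X$ if $x^\top X_ky=0$ for all $x\in E$, $y\in F$ and $k\in[n]$. The pair has *type* $(\dim E,\dim F)$ and *mass* $m(E)+m(F)$. For nondegenerate weights, (M1) shows that the only pairs of mass exactly $1$ are $(\mathbb R^\nu,0)$ and $(0,\mathbb R^d)$.

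Let $\mathcal U$ be the set of samples that have a null pair of mass greater than $1$. It is semialgebraic, and it is closed because mass is upper semicontinuous on Grassmannians. It is invariant under $X\mapsto G^\top XG'$ for invertible upper $G,G'$. The condition $X\notin\mathcal U$ is the real form of Franks's rank-nondecreasing condition [7, Definition 11], and an instance of King's semistability [11].

Let $\mathcal X_{J,J'}$ be the space of samples whose entries in $J\times J'$ all vanish. Finally, $X$ is *regular* if, for each of its null pairs $(E,F)$, every $n$-tuple of bilinear forms on $E\times F$ is the restriction of $A^\top X+XA'$ for some $A,A'$. The set of regular samples is denoted by $\mathcal R$.

## 3. Main results

We begin with a deterministic criterion. It extends Friedland's existence theorem, which corresponds to having no null pair with both subspaces nonzero.

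**Proposition 1 (Existence criterion).** *Suppose that every null pair of $X$ of type $(e,f)$, with $e,f\ge1$, satisfies $w_{[e]}+u_{[f]}<1$. Then $X$ is solvable.*

The null pairs of a generic sample satisfy $nef\le e(\nu-e)+f(d-f)$. This suggests the definition
$$
n_*(W,U)=1+\max\Big\{\Big\lfloor \frac{\nu-e}{f}+\frac{d-f}{e}\Big\rfloor:\ e\in[\nu],\ f\in[d],\ w_{[e]}+u_{[f]}\ge1\Big\}. \tag{4}
$$

**Theorem 1 (Sample size threshold).** *Let $W$ and $U$ be positive definite weights of trace one.*

*(i) If $n\ge n_*(W,U)$, then (1) almost surely has a positive definite solution.*

*(ii) If the weights are nondegenerate and $1\le n<n_*(W,U)$, then there is a nonempty open set of samples for which (1) has no positive definite solution. In particular, the estimator fails to exist with positive probability under every matrix normal law.*

**Remark 1 (Size of the threshold).** We always have $n_*\le\nu+d-1$, with equality if $w_1+u_1\ge1$. Since $w_{[e]}\ge e/\nu$ and $u_{[f]}\ge f/d$, the value of $n_*$ is smallest for scalar weights. For $\nu,d\ge2$,
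$$
\max\{d\,w_1,\ \nu\,u_1\}<n_*(W,U)\le1+\frac{w_1}{u_d}+\frac{u_1}{w_\nu}.
$$
For the lower bound, take $(e,f)=(1,d-\lfloor dw_1\rfloor)$ in (4), and then exchange rows and columns. For the upper bound, the constraint in (4) gives $ew_1\ge(d-f)u_d$ and $fu_1\ge(\nu-e)w_\nu$.

Thus weights with bounded condition numbers keep the order $\nu/d+d/\nu$ of the MLE. On the other hand, for nondegenerate weights, giving one row a tenth of the row weight already forces $n>d/10$.

**Remark 2 (The algorithm).** On the open set in (ii), the weighted flip–flop iterates of [9] cannot converge to a positive definite pair, from any starting point, with or without the identifiability rescaling. Indeed, a limit would satisfy the second equation of (1), and the first up to a scalar. The trace computation in the proof of Lemma 2 forces that scalar to be $1$.

**Remark 3 (Scope).** For scalar weights and coprime dimensions, Theorem 1 gives the threshold of [3] in a different form. Nondegeneracy cannot simply be dropped from (ii). For $\nu=d\ge2$ and scalar weights we have $n_*=3$, although one invertible observation is solvable. For degenerate weights, the only lower bound proved here is Proposition 2 below. We do not treat singular weights, and we do not estimate the failure probability in (ii).

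## 4. Examples

### 4.1. Example 1: An unsolvable sample of the largest possible size

When one row and one column dominate the weights, the obstruction can be written down explicitly. The proof is independent of Theorem 1(ii) and does not need nondegeneracy.

**Proposition 2.** *Let $\nu,d\ge2$, $w_1+u_1>1$ and $n=\nu+d-2$. Let $X^0$ consist of the matrices $\boldsymbol e_1\boldsymbol e_j^\top$ for $2\le j\le d$ and $\boldsymbol e_i\boldsymbol e_1^\top$ for $2\le i\le\nu$. Then no sample in a neighborhood of $X^0$ is solvable.*

Together with Theorem 1(i), this shows that $\nu+d-1$ is the smallest sample size from which almost sure existence holds for all positive definite weights.

### 4.2. Example 2: Comparison with Cholesky whitening

One could whiten with other factorizations $\Psi=M^\top M$ and $\Sigma=M'^\top M'$, using $M^{-1}WM^{-\top}$ and $M'^{-1}UM'^{-\top}$ in (1). A solution is then a factorization $X=\sqrt n\,M^\top YM'$ with $Y\in\mathcal B$. Hence $\mathcal B\neq\emptyset$ is necessary for any choice of square roots.

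For Cholesky factors, with rows and columns ordered by decreasing weight, this condition is also sufficient. The next statement is a real, exact version of a consequence of Franks's theorems [7, Theorems 18 and 19]. We include it because it locates the cause of the failure in Theorem 1(ii).

**Proposition 3.** *Let the weights be nondegenerate. If $\mathcal B\ne\emptyset$, then almost every sample equals $M^\top YM'$ for some $Y\in\mathcal B$ and upper triangular $M,M'$ with positive diagonals.*

The gap between the two versions can be of the order of the dimension. Let $\nu=d\ge2$, and take positive numbers $a_i,b_i$, $i\in\mathbb Z/d\mathbb Z$, with total sum $1$ and $a_1>1/2$. Set
$$
V_1=\sum_i\sqrt{a_i}\,\boldsymbol e_i\boldsymbol e_i^\top,\qquad V_2=\sum_i\sqrt{b_i}\,\boldsymbol e_i\boldsymbol e_{i+1}^\top,\qquad W=\operatorname{diag}(a_i+b_i),\qquad U=\operatorname{diag}(a_i+b_{i-1}).
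$$
The pair $Y_k=W^{-1/2}V_kU^{-1/2}$, $k=1,2$, is balanced. The linear map from $(a,b)$ to the two diagonals is the incidence matrix of a cycle of length $2d$, so it has rank $2d-1$. Its image is therefore constrained only by $\operatorname{tr}W=\operatorname{tr}U$, and almost every choice of $(a,b)$ gives nondegenerate weights.

Now sort the rows and columns by weight. By Proposition 3, the Cholesky version exists almost surely for every $n\ge2$. Since $w_1+u_1>1$, the estimator (1) exists almost surely if and only if $n\ge2d-1$.

## 5. Proofs

**Proof of Proposition 1.** For $s>0$, append to $X$ the $\nu d$ matrices $s\,\boldsymbol e_i\boldsymbol e_j^\top$, and call the result $X^s$. By Lemma 2, $X^s=SY^sT$ with $S,T$ positive definite and $Y^s$ balanced. Replace $(S,T)$ by $(cS,T/c)$ so that the least eigenvalue of $S$ is $1$.

Let $(\sigma_i,x_i)$ and $(\tau_j,y_j)$ be orthonormal eigensystems of $S$ and $T$. Then
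$$
x_i^\top X^s_ky_j=\sigma_i\tau_j\,x_i^\top Y^s_ky_j. \tag{5}
$$
Let $s\to0$ along a sequence on which $Y^s\to Y$, the eigenvectors converge, and the eigenvalues converge in $[0,\infty]$. Let $E$ be spanned by the limits of those $x_i$ for which $\lim\sigma_i<\infty$. Let $F$ be spanned by the limits of those $y_j$ for which $\tau_j\to0$. Write $e=\dim E\ge1$ and $f=\dim F$.

By (5), $(E,F)$ is a null pair of $X$, and $(E^\perp,F^\perp)$ is a null pair of $Y$. Lemma 1 and (M1) give
$$
(1-w_{[e]})+(1-u_{[f]})\le m(E^\perp)+m(F^\perp)\le1 .
$$
Thus $w_{[e]}+u_{[f]}\ge1$, and the hypothesis forces $f=0$. Hence $S^{-1}$ and $T^{-1}$ are bounded. So are
$$
S^2=\sum_kX_k^sT^{-1}UT^{-1}(X^s_k)^\top\quad\text{and}\quad T^2=\sum_k(X^s_k)^\top S^{-1}WS^{-1}X^s_k .
$$
Along a further subsequence, $S$ and $T$ have positive definite limits, which satisfy $(X,0)=SYT$. The last $\nu d$ components of $Y$ then vanish, and (2) applies. ∎

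**Proof of Theorem 1(i).** By Lemma 4, $X$ is almost surely regular. Each of its null pairs with $e,f\ge1$ then satisfies $n\le(\nu-e)/f+(d-f)/e$. If $n\ge n_*$, this implies $w_{[e]}+u_{[f]}<1$, so Proposition 1 applies. ∎

**Proof of Theorem 1(ii).** Lemmas 5 and 6 provide a regular sample $X\in\mathcal X_{J,J'}$ with $w_J+u_{J'}>1$ and the following property. Let $P,P'$ be the coordinate projections onto $J,J'$, and let $Q=I_\nu-P$ and $Q'=I_d-P'$, so that $PXP'=0$. Then the space
$$
\mathcal T=\{A^\top X+XA':A,A'\text{ upper}\}+\mathcal X_{J,J'} \tag{6}
$$
has a complement $\mathcal C\subset P\mathcal XP'$ in $\mathcal X$ such that
$$
X_\Delta:=\Delta+PXQ'+QXP'\notin\mathcal U\qquad\text{for all }\Delta\in\mathcal C\setminus\{0\}. \tag{7}
$$

For $t>0$, put $D=e^{tW}$, $D'=e^{tU}$ and $\varepsilon=e^{-4t}$. We claim that, for all large $t$, the open set
$$
\{D^2ZD'^2:\|Z-X\|<\varepsilon\}
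$$
contains no solvable sample.

Suppose otherwise. Then, along a sequence $t\to\infty$, there are samples $X^t$ with $\|X^t-X\|<\varepsilon$ and $D^2X^tD'^2=SY^tT$ as in (2). We pass to subsequences freely, and assume that $Y^t\to Y\in\mathcal B$. All limits and $O,o$ symbols refer to $t\to\infty$. Set
$$
H=D^{-1}SD^{-1}\in\mathcal S^\nu_{++},\qquad M=DHD^{-1}=SD^{-2},
$$
and define $H',M'$ in the same way from $T,D'$. Then
$$
X^t=M^\top Y^tM'. \tag{8}
$$
Each statement below about a row object also holds for its primed counterpart.

**Step 1: $M$ is conjugate to an upper matrix by a matrix close to the identity.** Write $H=O\Lambda O^{-1}$ with $\Lambda$ diagonal and $O$ orthogonal and convergent. After permuting the columns of $O$, we may assume that all leading principal minors of its limit are nonzero. Hence $O=LR$, where $R$ is upper triangular and $L$ is unit lower triangular and convergent.

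Conjugation by $D$ multiplies the $(i,j)$ entry by $e^{t(w_i-w_j)}$. So $DLD^{-1}$ converges to an invertible matrix $L_0$ that commutes with $W$. Put $C=DLD^{-1}L_0^{-1}$. Then $C\to I_\nu$, and
$$
\widetilde M:=C^{-1}MC=L_0DR\Lambda R^{-1}D^{-1}L_0^{-1}
$$
is upper. Let $\widetilde X^t=C^\top X^tC'$ and $\widetilde Y^t=C^\top Y^tC'$. Equation (8) becomes
$$
\widetilde X^t=\widetilde M^\top\widetilde Y^t\widetilde M',\qquad \widetilde X^t\to X,\qquad \widetilde Y^t\to Y. \tag{9}
$$
By Lemma 1, $Y\notin\mathcal U$. Since $\mathcal U$ is closed and invariant under invertible upper matrices, $\widetilde X^t\notin\mathcal U$ for large $t$.

**Step 2: The singular values of $M$ have only two scales.** Consider the map $(G,G',Z,\Delta)\mapsto G^\top(Z+\Delta)G'$, where $G,G'$ are invertible and upper, $Z\in\mathcal X_{J,J'}$ and $\Delta\in\mathcal C$. Its differential at $(I_\nu,I_d,X,0)$ has image $\mathcal T+\mathcal C=\mathcal X$. We can therefore write
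$$
\widetilde X^t=G^\top(Z^t+\delta\Delta^t)G',\qquad G\to I_\nu,\quad G'\to I_d,\quad Z^t\to X,\quad \delta\to0 .
$$
The $\mathcal C$-component is nonzero because $\widetilde X^t\notin\mathcal U$. So we may take $\delta>0$, $\|\Delta^t\|=1$ and $\Delta^t\to\Delta\in\mathcal C\setminus\{0\}$.

Let $\Gamma=\delta^{1/2}P+\delta^{-1/2}Q$. Then
$$
\Gamma^{-1}(Z^t+\delta\Delta^t)\Gamma'^{-1}=\Delta^t+PZ^tQ'+QZ^tP'+\delta\,QZ^tQ'\ \longrightarrow\ X_\Delta .
$$
By (9), the left side equals $V_t^\top\widetilde Y^tV_t'$, where $V_t=\widetilde MG^{-1}\Gamma^{-1}$ is upper. Neither $X_\Delta$ nor $Y$ lies in $\mathcal U$, so Lemma 3(b) applies. After replacing $(S,T)$ by $(c_tS,T/c_t)$, we have $V_t\to V$ and $V'_t\to V'$, where $V,V'$ are invertible and upper. Since $M=CV_t\Gamma GC^{-1}$,
$$
X_\Delta=V^\top YV',\qquad \delta^{1/2}M\to VQ,\qquad \delta^{1/2}M^{-1}\to PV^{-1}. \tag{10}
$$

We have $H_{ij}=e^{-t(w_i-w_j)}M_{ij}$. Thus $\delta^{1/2}H_{ij}\to0$ when $w_i>w_j$. By the symmetry of $H$, this also holds when $w_i<w_j$. The same reasoning applies to $H^{-1}$. Let $V_0$ be the block diagonal part of $V$ with respect to the eigenspaces of $W$; it is invertible. Then
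$$
\delta^{1/2}H\to H_+:=V_0Q,\qquad \delta^{1/2}H^{-1}\to H_-:=PV_0^{-1}. \tag{11}
$$
Both limits are symmetric, nonnegative definite and commute with $W$. Moreover, $\ker H_+=\operatorname{im}H_-=\operatorname{im}P$.

**Step 3: Control of the off-diagonal blocks.** Use the block index $1$ for $J$ and the block index $2$ for its complement, which may be empty. Define
$$
\Theta=-H_{22}^{-1}H_{21},\qquad A=-M_{22}^{-1}M_{21}.
$$
We regard these as $\nu\times\nu$ matrices supported on the $(2,1)$ block, so that $A=D\Theta D^{-1}$.

By (10), $\delta^{1/2}M_{22}\to V_{22}$ and $\delta^{1/2}(M^{-1})_{11}\to(V^{-1})_{11}$. These two limits are block triangular with respect to the eigenspaces of $W$. Their block diagonal parts are $(H_+)_{22}$ and $(H_-)_{11}$, so they are invertible. Since $\delta^{1/2}M_{21}\to0$, it follows that $A\to0$. The block inversion formulas give
$$
\|M(P+A)\|=\big\|((M^{-1})_{11})^{-1}\big\|=O(\delta^{1/2}),\qquad \|(Q-A)M^{-1}\|=\|M_{22}^{-1}\|=O(\delta^{1/2}). \tag{12}
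$$
By (8) and (12), $(P+A)^\top X^t(P'+A')=O(\delta)$. Since $PXP'=0$, this yields
$$
\mathcal L(A,A')=O(\delta+\varepsilon+\|A\|\,\|A'\|), \tag{13}
$$
where, for $B=QBP$ and $B'=Q'B'P'$, we set
$$
\mathcal L(B,B')=B^\top XP'+PXB'=B^\top X_\Delta+X_\Delta B' .
$$
Such a matrix $B$ is nilpotent. Lemma 3(a), applied with both samples equal to $X_\Delta$, therefore shows that $\mathcal L$ is injective on upper pairs $(B,B')$.

Split each matrix as $B=B^\downarrow+B^\uparrow$, where $B^\downarrow$ keeps the entries $(j,i)$ with $w_j<w_i$, and $B^\uparrow$ is upper. Put
$$
\rho^2=\|\Theta^\downarrow\|^2+\|\Theta'^\downarrow\|^2 .
$$
From $A=D\Theta D^{-1}$ we get $\|A^\downarrow\|=o(\rho)$ and $\|\Theta^\uparrow\|\le\|A\|$. Now apply the injectivity of $\mathcal L$ to $(A^\uparrow,A'^\uparrow)$ in (13), and absorb the term $\|A\|\|A'\|=o(\|A\|)$. The result is
$$
\|A\|+\|A'\|+\|\Theta^\uparrow\|+\|\Theta'^\uparrow\|=o(\rho)+O(\delta+\varepsilon). \tag{14}
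$$

**Step 4: A trace identity.** Start from
$$
PX^t+X^tP'-X^t=PX^tP'-QX^tQ'.
$$
Multiply by $M^{-\top}$ on the left and by $M'^{-1}$ on the right, and pair with $Y^t$. By (3) and (8),
$$
\kappa:=\operatorname{tr}(WMPM^{-1})+\operatorname{tr}(UM'P'M'^{-1})-1=\big\langle Y^t,\ M^{-\top}(PX^tP'-QX^tQ')M'^{-1}\big\rangle .
$$
Here $\|PX^tP'\|<\varepsilon$. By (10) and (12), $\delta^{1/2}\|M^{-1}\|=O(1)$ and $\delta^{1/2}\|QM^{-1}\|=O(\delta+\|A\|)$. Using (14), we obtain
$$
\delta|\kappa|=O\big(\varepsilon+(\delta+\|A\|)(\delta+\|A'\|)\big)=o(\rho^2)+O(\delta^2+\varepsilon). \tag{15}
$$

We next bound $\kappa$ from below. The sign that we use is an asymptotic relative of Fiedler's inequality $H\circ H^{-1}\succeq I_\nu$ for the entrywise product [6]. Since $D$ commutes with $W$ and $P$, and since $\sum_lH_{il}(H^{-1})_{li}=1$,
$$
\operatorname{tr}(WMPM^{-1})=\operatorname{tr}(WHPH^{-1})=w_J-\sum_{i\in J,\ j\notin J}(w_i-w_j)\,H_{ji}\,(H^{-1})_{ji}.
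$$
Now $H_{21}=-H_{22}\Theta$ and $(H^{-1})_{21}=\Theta\,(H^{-1})_{11}$. By (11),
$$
\delta\{\operatorname{tr}(WMPM^{-1})-w_J\}=\sum_{i\in J,\ j\notin J}(w_i-w_j)(H_+\Theta)_{ji}(\Theta H_-)_{ji}+o(\|\Theta\|^2).
$$
For eigenvalues $a,b$ of $W$, let $\Theta^{ba}$ keep the entries $(j,i)$ of $\Theta$ with $w_j=b$ and $w_i=a$. As $H_\pm$ commute with $W$, the last sum equals
$$
\sum_{a,b}(a-b)\,\big\|H_+^{1/2}\Theta^{ba}H_-^{1/2}\big\|^2\ \ge\ c\,\|\Theta^\downarrow\|^2-O(\|\Theta^\uparrow\|^2).
$$
Here $c>0$ does not depend on $t$, because $H_+$ is positive definite on $\operatorname{im}Q$ and $H_-$ is positive definite on $\operatorname{im}P$. Add the corresponding inequality for the columns, and use (14) and (15). This gives
$$
(w_J+u_{J'}-1)\,\delta+c\rho^2\le o(\rho^2)+O(\delta^2+\varepsilon).
$$
Since $w_J+u_{J'}>1$ and $\delta\to0$, we conclude that $\delta+\rho^2=O(\varepsilon)$. By (14),
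$$
\|\Theta\|+\|\Theta'\|=O(\varepsilon^{1/2})=O(e^{-2t}). \tag{16}
$$

**Step 5: The contradiction.** Conjugation by $D$ enlarges an entry by at most the factor $e^t$, and $H_{12}=-\Theta^\top H_{22}$. So (11) and (16) give $\delta^{1/2}M_{12}=O(e^{-t})$. By (10), $V_{12}=0$, and likewise $V'_{12}=0$.

Because $X$ is regular, there are $B,B'$ with $P(B^\top X+XB')P'=\Delta$. Since $PXP'=0$, we may replace them by $QBP$ and $Q'B'P'$, and then $\mathcal L(B,B')=\Delta$. We also have $PX_\Delta+X_\Delta P'=X_\Delta+\Delta$. Subtracting the two identities,
$$
(P-B)^\top X_\Delta+X_\Delta(P'-B')=X_\Delta .
$$
Put $\Pi=V(P-B)V^{-1}$. By (10), the last display becomes $\Pi^\top Y+Y\Pi'=Y$, so (3) gives
$$
\operatorname{tr}(W\Pi)+\operatorname{tr}(U\Pi')=1 .
$$
The matrices $V$, $V^{-1}$ and $P-B$ all have zero $(1,2)$ block. Hence $\Pi_{11}$ is the identity and $\Pi_{22}=0$, so that $\operatorname{tr}(W\Pi)=w_J$. Similarly, $\operatorname{tr}(U\Pi')=u_{J'}$. This contradicts $w_J+u_{J'}>1$. ∎

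**Proof of Proposition 2.** Suppose that a sequence of solvable samples $X=SYT$ converges to $X^0$. For $x,y$ with first coordinate $1$, the numbers $x^\top X^0_ky$ are exactly the remaining coordinates of $y$ and $x$. By the implicit function theorem and normalization, there are unit vectors $x\to\boldsymbol e_1$ and $y\to\boldsymbol e_1$ with $x^\top X_ky=0$ for all $k$. Let $Q=I_\nu-xx^\top$ and $Q'=I_d-yy^\top$.

Rescale $(S,T)$ so that $B=T^{-1}UT^{-1}$ has trace one, and put $\beta=\operatorname{tr}(Q'B)>0$. Then $S^2=\sum_kX_kBX_k^\top$. The matrix $\sum_kX_k^\top xx^\top X_k$ is supported on $y^\perp$ and equals $Q'+o(1)$. Hence
$$
\|Sx\|^2=(1+o(1))\beta .
$$
For each $k$ we have $\|QX_k\|\,\|X_k^\top x\|\to0$. Since also $\|BQ'\|^2\le\beta$,
$$
\{(x^\top Sx)I_\nu+QSQ\}\,QSx=QS^2x=\sum_kQX_k(BQ')X_k^\top x=o(\beta^{1/2}).
$$
Along a subsequence, $\beta\to\beta_0\in[0,1]$ and $S^2\to\operatorname{diag}(\beta_0,1-\beta_0,\dots,1-\beta_0)$. On $x^\perp$, the eigenvalues of the matrix in braces therefore tend to $\sqrt{\beta_0}+\sqrt{1-\beta_0}\ge1$. It follows that $QSx=o(\|Sx\|)$, so $Sx/\|Sx\|\to\boldsymbol e_1$.

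The same argument gives $Ty/\|Ty\|\to\boldsymbol e_1$. Since $(Sx)^\top Y_k(Ty)=0$, a limit point of $Y$ is a balanced sample whose $(1,1)$ entries all vanish. It has a null pair of mass $w_1+u_1>1$, contrary to Lemma 1. ∎

**Proof of Proposition 3.** The complex tuples having a complex null pair of mass greater than $1$ form a Zariski closed set, because Schubert varieties are projective. By Lemma 1, this set does not meet $\mathcal B$. If $\mathcal B\neq\emptyset$, then $\mathcal U$ lies in the zero set of a nonzero polynomial and has measure zero.

Let $X\notin\mathcal U$. Lemma 2 with Cholesky factors gives $X^s=M_s^\top Y^sM'_s$. As $s\to0$ along a subsequence, $X^s\to(X,0)$ and $Y^s$ tends to a balanced tuple. Neither limit has a null pair of mass greater than $1$. By Lemma 3(b), the rescaled factors have invertible limits. Discarding the appended zero matrices gives the required factorization. ∎

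## Appendix A. Technical lemmas

The first three lemmas hold for tuples of any length. The first is the necessity half of the criterion in [7, Theorem 18]. For complex subspaces, mass is defined with complex dimensions.

**Lemma 1.** *Every real or complex null pair of a balanced tuple has mass at most $1$.*

**Proof.** Let $Y$ be balanced, and put $V=W^{1/2}YU^{1/2}$. Then $\sum_kV_kV_k^\top=W$ and $\sum_kV_k^\top V_k=U$. Given a null pair $(E,F)$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto $W^{-1/2}\overline E$ and $U^{-1/2}F$. Then $\Pi V\Pi'=0$, so
$$
\operatorname{tr}(W\Pi)+\operatorname{tr}(U\Pi')=\|\Pi V\|^2+\|V\Pi'\|^2\le\|V\|^2=1 .
$$
The matrix $W$ is the integral over $r>0$ of the orthogonal projections onto $\mathcal F_r$. The trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges. Hence $\operatorname{tr}(W\Pi)\ge m(W^{-1/2}\overline E)=m(E)$. Likewise, $\operatorname{tr}(U\Pi')\ge m(F)$. ∎

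The second lemma is the fixed point argument of Friedland [8], written for real rectangular matrices and for either square root.

**Lemma 2.** *For $s>0$, let $X^s$ be $X$ followed by the $\nu d$ matrices $s\,\boldsymbol e_i\boldsymbol e_j^\top$. Then $X^s=M^\top YM'$ with $Y$ balanced. The factors $M,M'$ can be chosen positive definite, or alternatively upper triangular with positive diagonals.*

**Proof.** Let $\Phi(A)=\sum_k(X^s_k)^\top AX^s_k$ and $\Phi^*(B)=\sum_kX^s_kB(X^s_k)^\top$. There is a constant $K$ such that $s^2\operatorname{tr}(A)I_d\preceq\Phi(A)\preceq K\operatorname{tr}(A)I_d$ for $A\succeq0$, and similarly for $\Phi^*$.

Given $\Psi\in\mathcal S^\nu_{++}$, write $\Psi=M^\top M$ with the chosen square root, and set
$$
A=M^{-1}WM^{-\top},\qquad \Sigma=\Phi(A)=M'^\top M',\qquad B=M'^{-1}UM'^{-\top}.
$$
The continuous map $\Psi\mapsto\Phi^*(B)/\operatorname{tr}\Phi^*(B)$ sends the compact convex set $\{\Psi:\operatorname{tr}\Psi=1,\ \Psi\succeq s^2I_\nu/(K\nu)\}$ into itself. Brouwer's theorem gives $\Psi$ with $\Phi^*(B)=\lambda\Psi$. Then
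$$
\lambda=\lambda\operatorname{tr}(A\Psi)=\operatorname{tr}\{A\,\Phi^*(B)\}=\operatorname{tr}\{\Phi(A)B\}=\operatorname{tr}(\Sigma B)=1 .
$$
Hence $Y=M^{-\top}X^sM'^{-1}$ is balanced. ∎

The third lemma is Schur's lemma for stable representations (compare [11]), in the present notation.

**Lemma 3.** *Let the weights be nondegenerate, and let $X,Y\notin\mathcal U$.*

*(a) If $A,B$ are upper and $A^\top Y=XB$, then $A$ and $B$ are both zero or both invertible.*

*(b) Suppose that $X^t=G_t^\top Y^tG_t'$, where $G_t,G_t'$ are invertible and upper, $X^t\to X$ and $Y^t\to Y$. Then there are $c_t>0$ such that $c_tG_t$ and $G_t'/c_t$ converge to invertible matrices along a subsequence.*

**Proof.** (a) The pair $(\ker A,\operatorname{im}B)$ is null for $X$, and $(\operatorname{im}A,\ker B)$ is null for $Y$. By (M2), their masses sum to at least $2$, so both equal $1$. By nondegeneracy, the first pair is $(\mathbb R^\nu,0)$ or $(0,\mathbb R^d)$.

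(b) Choose $c_t$ so that $(c_tG_t,\ c_tG_t'^{-1})$ has norm one, and apply (a) to a limit point. ∎

The fourth lemma is a dimension count.

**Lemma 4.** *The set $\mathcal R$ is open, has full measure, and is invariant under $X\mapsto G^\top XG'$ for all invertible $G,G'$. Each null pair of a regular sample, of type $(e,f)$, satisfies $nef\le e(\nu-e)+f(d-f)$.*

**Proof.** Invariance is immediate. The complement of $\mathcal R$ is closed, because Grassmannians are compact and rank is lower semicontinuous. A sample is regular exactly when it is a regular value of each of the finitely many maps
$$
\phi_{e,f}:\mathrm{GL}_\nu\times\mathrm{GL}_d\times\mathcal X_{[e],[f]}\to\mathcal X,\qquad (G,G',Z)\mapsto G^\top ZG' .
$$
So $\mathcal R$ has full measure by Sard's theorem.

Finally, the restriction of $A^\top X+XA'$ to a null pair $(E,F)$ depends only on the maps $E\to\mathbb R^\nu/E$ and $F\to\mathbb R^d/F$ induced by $A$ and $A'$. These range over a space of dimension $e(\nu-e)+f(d-f)$. ∎

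The fifth lemma uses a theorem of Schofield [13], also stated in [12, Theorem 2.1]. For pairs $\alpha\le\beta$ of nonnegative integers, write $\alpha\hookrightarrow\beta$ if, for any $n$ linear maps $\mathbb C^{\beta_1}\to\mathbb C^{\beta_2}$, there are subspaces of dimensions $\alpha_1$ and $\alpha_2$ such that all the maps send the first into the second. Let
$$
\chi(\alpha,\gamma)=\alpha_1\gamma_1+\alpha_2\gamma_2-n\alpha_1\gamma_2 .
$$
Schofield's theorem states that
$$
\alpha\hookrightarrow\beta\iff\chi(\zeta,\beta-\alpha)\ge0\ \text{ for all }\zeta\hookrightarrow\alpha. \tag{17}
$$
In particular, $\alpha\hookrightarrow\beta$ implies $\chi(\alpha,\beta-\alpha)\ge0$. Reineke [12, Proposition 3.4] proved the converse when $\chi(\beta,\beta)\le0$, and Case 1 below is a variant of his argument.

**Lemma 5.** *If the weights are nondegenerate and $1\le n<n_*(W,U)$, then $\mathcal R\cap\mathcal U\ne\emptyset$.*

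**Proof.** Call a type *forced* if every complex tuple has a complex null pair of that type. We first find a forced type $(e,f)$ with $w_{[e]}+u_{[f]}>1$.

By (4) and nondegeneracy, there are $e,f\ge1$ with $w_{[e]}+u_{[f]}>1$ and $n\le p+q$, where $p=(d-f)/e$ and $q=(\nu-e)/f$. Let $\beta=(\nu,d)$, $\alpha=(e,pe)$ and $\gamma=\beta-\alpha=(qf,f)$. The type $(e,f)$ is forced exactly when $\alpha\hookrightarrow\beta$.

*Case 1: $pq\ge1$.* Let $\zeta=(a,b)\hookrightarrow\alpha$, so that $\chi(\zeta,\gamma)=f(qa+b-na)$. If $b\ge pa$, this is nonnegative. If $b<pa$, then $(\bar a,\bar b)=\alpha-\zeta$ satisfies $\bar b>p\bar a\ge0$, and hence $\bar a\le q\bar b$. Therefore
$$
0\le\chi(\zeta,\alpha-\zeta)=a\bar a+b\bar b-na\bar b\le\bar b\,(qa+b-na),
$$
and again $\chi(\zeta,\gamma)\ge0$. By (17), the type $(e,f)$ is forced.

*Case 2: $pq<1$.* Using $n\le p+q$, we find
$$
\chi(\alpha,\alpha)\ge e^2(1-pq)>0,\qquad \chi(\gamma,\gamma)\ge f^2(1-pq)>0,\qquad \chi(\gamma,\alpha)\ge\chi(\alpha,\gamma)\ge0 .
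$$
These numbers are integers, so $\nu^2+d^2-n\nu d=\chi(\beta,\beta)\ge2$. For every complex tuple $X$, the linear system $A^\top X=XB$ thus has a solution that is not a multiple of $(I_\nu,I_d)$. Subtracting such a multiple, we obtain a nonzero solution with $A$ singular.

The null pairs $(\ker A,\operatorname{im}B)$ and $(\operatorname{im}A,\ker B)$ have types that sum to $(\nu,d)$, and neither type is $(\nu,0)$ or $(0,d)$. One of these types, say $(e_1,f_1)$, satisfies $e_1/\nu+f_1/d\ge1$. Then $w_{[e_1]}+u_{[f_1]}\ge1$, and the inequality is strict by nondegeneracy. The tuples having a null pair of a given type form a Zariski closed set. Finitely many such sets can cover a complex vector space only if one of them is the whole space. So one such type is forced, and we rename it $(e,f)$.

In both cases the complexification of $\phi_{e,f}$ is onto. By Sard's theorem, its differential is onto at some point. The corresponding minor is a nonzero polynomial, so it is also nonzero at a real point of the domain. Hence the real image of $\phi_{e,f}$ has nonempty interior and meets $\mathcal R$. By invariance, $\mathcal R$ meets $\mathcal X_{[e],[f]}$, which is contained in $\mathcal U$. ∎

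The last lemma selects the sample used in the lower bound. A generic point of $\mathcal U$ may have many null pairs of mass greater than $1$. The point is that they all give the same tangent space.

**Lemma 6.** *Suppose that $\mathcal R\cap\mathcal U\ne\emptyset$. Then there are $J,J'$ with $w_J+u_{J'}>1$ and a regular sample $X\in\mathcal X_{J,J'}$ such that the space $\mathcal T$ in (6) has a complement $\mathcal C\subset P\mathcal XP'$ satisfying (7).*

**Proof.** Every nonempty semialgebraic set is a smooth manifold near one of its points [2, Chapter 9]. Apply this to the intersection of $\mathcal U$ with a ball contained in $\mathcal R$. We get an open set $\mathcal O\subset\mathcal R$ such that $\mathcal U\cap\mathcal O$ is a nonempty submanifold.

By (M1), $\mathcal U$ is the union of the images of finitely many smooth maps $(G,G',Z)\mapsto G^\top ZG'$, where $G,G'$ are invertible and upper, $Z\in\mathcal X_{J,J'}$, and $w_J+u_{J'}>1$. Restrict these maps to the preimages of $\mathcal O$, and regard them as maps into $\mathcal U\cap\mathcal O$. By Sard's theorem they have a common regular value $X$.

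Choose a null pair $(E^*,F^*)$ of $X$ of maximal mass. After transforming $X$ and $\mathcal O$ by invertible upper matrices, we may assume that $E^*=\operatorname{im}P$ and $F^*=\operatorname{im}P'$ are coordinate subspaces. Since $X$ is a regular value, the tangent space of $\mathcal U$ at $X$ is $\mathcal T$. In particular,
$$
X+sZ\in\mathcal U\ \text{ for all }s\in\mathbb R\quad\Longrightarrow\quad Z\in\mathcal T. \tag{18}
$$
As $\mathcal T\supset\mathcal X_{J,J'}$, the space $\mathcal T$ has a complement $\mathcal C\subset P\mathcal XP'$. It remains to show that if $\Delta\in P\mathcal XP'$ and $X_\Delta\in\mathcal U$, then $\Delta\in\mathcal T$.

Let $(E,F)$ be a null pair of $X_\Delta$ of mass greater than $1$. Put $E_0=E\cap\ker P$ and $F_0=F\cap\ker P'$. By (M3), we can write $E=E_0\oplus E_1$ and $F=F_0\oplus F_1$ with masses that add. Since $P$ is injective on $E_1$, there is $A=QAP$ with $E_1=(I_\nu+A)PE$. Likewise, there is $A'=Q'A'P'$ with $F_1=(I_d+A')P'F$. By (M2), for every real $s$,
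$$
m\big((I_\nu+sA)PE\big)=m\big((P+sQ)E_1\big)\ge m(E_1).
$$
The same holds for the columns; in particular, $m(P'F)\ge m(F_1)$.

The definition of $X_\Delta$ shows that $(PE,\ F^*\oplus F_0)$ and $(E^*\oplus E_0,\ P'F)$ are null pairs of $X$. Comparing the second with the maximal pair $(E^*,F^*)$ gives $m(E_0)+m(F_1)\le m(F^*)$. Hence, for every $s$,
$$
m\big((I_\nu+sA)PE\big)+m(F^*\oplus F_0)\ \ge\ m(E_1)+m(F^*)+m(F_0)\ \ge\ m(E)+m(F)\ >\ 1. \tag{19}
$$
Since $A^2=0$, the pair in (19) is null for $X-sA^\top X$. So $A^\top X\in\mathcal T$ by (18).

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $PE$ and $P'F$. If $\Pi Z=0$, then $(PE,\ F^*\oplus F_0)$ is null for every $X+sZ$. Its mass exceeds $1$ by (19), so $Z\in\mathcal T$. Exchanging rows and columns shows that $XA'\in\mathcal T$, and that $Z\in\mathcal T$ whenever $Z\Pi'=0$.

Finally, let $Z=\Delta+A^\top X+XA'$. For $x\in PE$ and $y\in P'F$,
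$$
x^\top Zy=\{(I_\nu+A)x\}^\top X_\Delta\,(I_d+A')y=0 .
$$
Thus $\Pi Z\Pi'=0$, and both terms of $Z=(I_\nu-\Pi)Z+\Pi Z$ lie in $\mathcal T$. It follows that $\Delta=Z-A^\top X-XA'\in\mathcal T$. ∎
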